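# A Simpler Proof of the Mixed Membership Rate in Bayesian Network Autoregression

Claude

*Autonomous unpublished manuscript*

**Summary** Wang and Xu estimate mixed memberships in a network autoregression by applying Mixed-SCORE to a least squares coefficient matrix. Their proof of the convergence rate passes through a row-wise expansion of the estimated eigenvectors. We prove the same theorem, for the same estimator and with no additional assumption, without that expansion. An explicit vector approximates the leading sample eigenvector up to the product of the network error and the time-series error, so small SCORE denominators are too rare to affect their rate. The argument also gives a sharper bound, which for dense networks is $O_p(1/N+N/T)$ in place of $O_p(\log N/N+N/T)$.

**JEL Classification:** C14, C32, C38.

**Keywords:** *Network Autoregression, Mixed Membership, SCORE, Coupling, Rotational Invariance.*

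## 1. INTRODUCTION

Spectral methods can recover groups from a panel even when the network linking its units is unobserved. Guðmundsson and Brownlees (2021) do so for disjoint groups, using the eigenvectors of an estimated vector autoregression. Wang and Xu (n.d.), henceforth WX, allow the groups to overlap. Their main result, Theorem 2.3, gives a mean squared membership error of order $\log N/\nu+N/T$ for $N$ units observed over $T$ periods, where $\nu$ is the order of the expected degree.

The difficult step is a division. The estimator divides the other eigenvectors, entry by entry, by the leading one, whose entries are of order $N^{-1/2}$. WX seek to control every denominator through the two-to-infinity expansion of Cape et al. (2019). Its remainder contains the product of the matrix perturbation and the eigenvector error, which are dependent. The direct norm bound on this product is of order at least $N/T$, and is $o(N^{-1/2})$ only if $T\gg N^{3/2}$. The theorem, however, assumes only $T\gg N\log N$. In reaching their equation (A.13), WX state a smaller order for the remainder without an argument that treats this dependence.

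This paper shows that uniform control of the denominators is unnecessary. Write $\alpha=\nu^{-1/2}$ and $\beta=(N/T)^{1/2}$ for the sizes of the network and time-series errors. The estimator truncates its ratios at $\log N$, so a unit with a small denominator has squared error $O(\log^2N)$. The usual eigenvector bound limits the fraction of such units to $O_p(\alpha^2+\beta^2)$, which loses logarithms. We show that the fraction is $O_p(\alpha^2\beta^2)$, which is enough.

The argument has three parts. With network noise alone, the leading eigenvector is known exactly: its entries are the square roots of the degrees. With time-series noise alone, the model is invariant under rotations that fix the signal space, so the eigenvector error is spread evenly over the units. With both present, we add the two errors to the population eigenvector and substitute the sum into the eigenvalue equation. Only cross terms remain.

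We draw on three lines of earlier work. The first concerns SCORE. Counting ill-behaved denominators is an idea of Jin (2015), and the simplex geometry and reconstruction argument are those of Jin et al. (2024). The second concerns individual entries of eigenvectors. Ke and Wang (2022) handle observed, degree-normalized networks by a leave-one-out argument. Martin et al. (2026) note that the standard leave-one-out method does not apply to network time series, and obtain exact recovery from the sample covariance when $T\gtrsim N^2\log^2N$. We use instead the classical degree eigenvector (Chung, 1997) and a rotation argument familiar from Gaussian spiked covariance models (Paul, 2007). What we add is the coupling that combines these two facts. The third line concerns concentration. Our covariance bound follows the method of Basu and Michailidis (2015). For the network we use a spectral norm bound without a logarithmic factor, as Lei and Rinaldo (2015) do, in the general form of Bandeira and van Handel (2016). That inequality and the Davis–Kahan theorem are the only non-elementary results we quote. No lemma of WX is assumed, and the least squares bounds are proved here.

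Section 2 sets out the model and the results, and Section 3 concludes. All proofs are in the Appendix.

**Notation.** For a matrix $A$, $A_i$ is its $i$-th row, $\|A\|$ its spectral norm and $\|A\|_F$ its Frobenius norm. For square $A$, $A^S=(A+A')/2$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm, and $\mathbf 1$ is a vector of ones. Eigenvalues are listed in decreasing order. Stochastic orders of vectors and matrices refer to $\|\cdot\|$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, $T$ or the unit. "With high probability" means with probability tending to one.

## 2. MODEL, IDENTIFICATION, AND ESTIMATION

### 2.1. The model

The $N\times K$ matrix $\Pi$ has rows $\pi_i'$, each a probability vector. Let $B$ be a $K\times K$ matrix and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N)$. The numbers $K\ge2$, $\rho\in(0,1)$, $\sigma>0$ and $0<\underline u<\bar u$ are fixed.

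**Definition 2.1.** *The weighted network $W$ has independent entries. With probability $\theta_i\theta_j\pi_i'B\pi_j\in[0,1]$, the entry $W_{ij}$ is drawn uniformly from $(\underline u,\bar u)$, and otherwise it is zero. Put $d_i=\sum_j(W_{ij}+W_{ji})$, $D=\operatorname{diag}(d_i)$ and $\Phi=\rho D^{-1/2}WD^{-1/2}$, with $0^{-1/2}=0$. The panel follows*
$$Y_t=\mu+\Phi Y_{t-1}+\varepsilon_t,$$
*where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2I_N)$ and independent of $W$.*

This is the model of WX, with their unnormalized network renamed $W$. Define
$$\bar D=\mathbb E D=\operatorname{diag}(\bar d_i),\qquad \bar\Phi=\rho\bar D^{-1/2}(\mathbb EW)\bar D^{-1/2},\qquad \nu=\|\Theta\|_F^2,$$
and recall that $\alpha=\nu^{-1/2}$ and $\beta=(N/T)^{1/2}$.

### 2.2. Identification

**Assumption 2.1.** *For constants $z>1$ and $c_0>0$:*

1. *$B$ has positive entries and unit diagonal, and the eigenvalues of $B^S$ lie in $[z^{-1},z]$.*
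2. *$0<\max_i\theta_i\le z\min_i\theta_i$ and $\nu\le zN$.*
3. *For each $k$, at least $c_0N$ units are pure, with $\pi_{ik}=1$.*
4. *The two largest eigenvalues of $B^S\Pi'\Theta\bar D^{-1}\Theta\Pi$ satisfy $\lambda_1^*-\lambda_2^*\ge\lambda_1^*/z$.*

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ hold the $K$ largest eigenvalues of $\bar\Phi^S$. Let $X$ hold corresponding orthonormal eigenvectors, with first column $x$ and column space $\mathcal X$.

**Lemma 2.1.** *Under Assumption 2.1:*

1. *$\bar d_i\asymp\nu$ and $0\le\bar\Phi_{ij}\lesssim1/N$. The rows and columns of $\bar\Phi$ lie in $\mathcal X$.*
2. *$\bar\Phi^S$ has rank $K$, with $\lambda_1=\rho/2$, $\lambda_1-\lambda_2\gtrsim1$ and $\lambda_K\gtrsim1$. We may take $x=\bar D^{1/2}\mathbf 1/(\operatorname{tr}\bar D)^{1/2}$, and $x_i\asymp\|X_i\|\asymp N^{-1/2}$.*
3. *Define $R_i$ by $X_i=x_i(1,R_i)$. There are numbers $b_k\asymp1$ and a $K\times(K-1)$ matrix $V$, with rows $v_k$, such that all singular values of $[\mathbf 1,V]$ are of order one and*
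$$R_i=w_i'V,\qquad w_{ik}=\frac{\pi_{ik}b_k}{\pi_i'b},\qquad b_k^{-2}=(1,v_k)\Lambda(1,v_k)'.\tag{2.1}$$

The ratios $R_i$ therefore lie in a simplex whose vertices $v_k$ are the ratios of the pure units. The memberships are recovered as
$$\pi_i=\psi(w_i,b),\qquad\text{where}\quad\psi_k(w,b)=\frac{w_k/b_k}{\sum_lw_l/b_l}.\tag{2.2}$$

### 2.3. Estimation

The estimator of WX replaces each population object by its sample version.

**Algorithm 1 (MMNAR-Mixed-SCORE).**

1. With $\bar Y=T^{-1}\sum_{t=1}^TY_t$, regress $Y_{t+1}-\bar Y$ on $Y_t-\bar Y$ over $t=1,\dots,T-1$. Call the least squares coefficient $\hat\Phi$.
2. Let $\hat\Lambda$ and $\hat X$ hold the $K$ largest eigenvalues of $\hat\Phi^S$ and their orthonormal eigenvectors. Write $\hat x$ for the first column of $\hat X$.
3. Let $\hat R_{ik}$ be $\hat X_{i,k+1}/\hat x_i$, truncated to $[-\log N,\log N]$.
4. Run a vertex-hunting routine on $\hat R$, obtaining a matrix $\hat V$ with rows $\hat v_1,\dots,\hat v_K$.
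5. Let $\hat w_i$ minimize $\|\hat R_i-w'\hat V\|$ over probability vectors $w$.
6. Put $\hat b_k=\{(1,\hat v_k)\hat\Lambda(1,\hat v_k)'\}^{-1/2}$ and $\hat\pi_i=\psi(\hat w_i,\hat b)$.

A singular Gram matrix is inverted in the Moore–Penrose sense. If $\hat x_i=0$, the entries of $\hat R_i$ may take any values in the truncation interval. The proof shows that step 6 is well defined with high probability.

### 2.4. Large-sample theory

**Assumption 2.2.** *Given $W$, the panel is stationary. As $N,T\to\infty$, $\log N/\nu\to0$ and $N\log N/T\to0$.*

**Assumption 2.3.** *There is a constant $C$ with the following property. If $Q$ is orthogonal and $N^{-1}\|\hat R-RQ\|_F^2\le\delta^2$, then $\max_k\|\hat v_k-v_kQ\|\le C\delta$ after the estimated vertices are reordered.*

Every condition in Assumptions 2.1–2.3 appears in Assumptions 2.1–2.4 of WX. We begin with the network error.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, $\Phi-\bar\Phi=O_p(\alpha)$. Moreover, there is a vector $g=O_p(\alpha)$ such that, with high probability,*
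$$\Phi^S(x+g)=\lambda_1(x+g)\quad\text{and}\quad x_i+g_i\ge x_i/2\ \text{ for all }i.$$

To isolate the time-series error, we introduce a *reference panel*. This is the stationary solution of
$$\tilde Y_t=\bar\Phi\tilde Y_{t-1}+\varepsilon_t,$$
driven by the same innovations as $Y_t$. Let $\tilde\Phi$ be the result of step 1 applied to it.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2,*
$$\tilde\Phi-\bar\Phi=O_p(\beta),\qquad(\hat\Phi-\Phi)-(\tilde\Phi-\bar\Phi)=O_p(\alpha\beta).$$

With $F=(\Phi-\bar\Phi)^S$ and $Z=(\tilde\Phi-\bar\Phi)^S$, the two lemmas give
$$\hat\Phi^S=\bar\Phi^S+F+Z+\Delta,\qquad F=O_p(\alpha),\quad Z=O_p(\beta),\quad\Delta=O_p(\alpha\beta).\tag{2.3}$$
The next lemma takes the place of the row-wise expansion.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, the set $\mathcal B=\{i:|\hat x_i|<x_i/16\}$ satisfies $|\mathcal B|/N=O_p(\alpha^2\beta^2)$.*

Units outside $\mathcal B$ are handled by the ordinary Davis–Kahan bound, and units inside it by the truncation.

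**Theorem 2.1.** *Under Assumptions 2.1–2.3, with the minimum taken over $K\times K$ permutation matrices,*
$$\min_P\frac1N\|\hat\Pi-\Pi P\|_F^2=O_p\left(\frac1\nu+\frac NT+\frac{\log N}{\nu}\cdot\frac{N\log N}{T}\right).\tag{2.4}$$
*In particular,*
$$\min_P\frac1N\|\hat\Pi-\Pi P\|_F^2=O_p\left(\frac{\log N}{\|\Theta\|_F^2}+\frac NT\right)=o_p(1).\tag{2.5}$$

Statement (2.5) is Theorem 2.3 of WX. The bound (2.4) reduces to $O_p(1/\nu+N/T)$ whenever $\nu\gtrsim\log^2N$ or $T\gtrsim N\log^2N$.

## 3. CONCLUSION

An average error bound requires only that small denominators be rare. We obtain this from an exact eigenvector for the network, a symmetry of the reference panel, and one substitution into the eigenvalue equation. The result covers the whole regime considered by WX. Their uniform eigenvector bound (A.13) is neither used nor established here.

## REFERENCES

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability* 44(4), 2479–2506.

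Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics* 43(4), 1535–1567.

Cape, J., M. Tang, and C. E. Priebe (2019). The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *The Annals of Statistics* 47(5), 2405–2439.

Chung, F. R. K. (1997). *Spectral Graph Theory*. American Mathematical Society.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225(1), 2–26.

Jin, J. (2015). Fast community detection by SCORE. *The Annals of Statistics* 43(1), 57–89.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239(2), 105369.

Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

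Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics* 43(1), 215–237.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 1617–1642.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, E. and S. Xu (n.d.). Mixed membership estimation in Bayesian network autoregression. Manuscript, University of Mannheim.

Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102(2), 315–323.

## APPENDIX A: PROOFS OF RESULTS

We quote two results.

*Norm bound* (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $A$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered. If $|A_{ij}|\le s_*$ and $\max_i\sum_j\mathbb EA_{ij}^2\le s^2$, then $\mathbb P(\|A\|\ge4s+t)\le n\exp(-ct^2/s_*^2)$ for all $t\ge0$, where $c>0$ is universal.

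*Davis–Kahan theorem* (Yu et al., 2015, Theorem 2). Let $A$ and $\hat A$ be symmetric, and let $p$ consecutive eigenvalues of $A$ be separated from the others by $\kappa>0$. Let $U$ and $\hat U$ hold orthonormal eigenvectors of $A$ and $\hat A$ with these indices. Then $\|\hat U-UO\|_F\le(8p)^{1/2}\|\hat A-A\|/\kappa$ for some orthogonal $O$.

**Proof of Lemma 2.1.** Let $m=(\underline u+\bar u)/2$, so that $\mathbb EW=m\Theta\Pi B\Pi'\Theta$ and $\bar d_i=2m\theta_i\sum_j\theta_j\pi_i'B^S\pi_j$. We have $\theta_i^2\asymp\nu/N$, the entries of $B$ are bounded, and
$$\sum_j\pi_i'B^S\pi_j\ge\sum_k\pi_{ik}\sum_j\pi_{jk}\ge c_0N.$$
Hence $\bar d_i\asymp\nu$, and
$$\bar\Phi=(\Gamma\Pi)B(\Gamma\Pi)',\qquad\Gamma=(\rho m)^{1/2}\bar D^{-1/2}\Theta,\qquad\Gamma_{ii}\asymp N^{-1/2}.$$
Since $c_0NI\preceq\Pi'\Pi\preceq NI$, all $K$ singular values of $\Gamma\Pi$ are of order one. Thus $\bar\Phi^S$ has rank $K$, $\lambda_K\gtrsim1$, and $\mathcal X$ is the column space of $\Gamma\Pi$. Part 1 follows.

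By the definition of the degrees, $\bar\Phi^S\bar D^{1/2}\mathbf 1=(\rho/2)\bar D^{1/2}\mathbf 1$. A positive eigenvector of a nonnegative matrix belongs to its spectral radius, which identifies $\lambda_1$ and $x$ and shows that $x_i\asymp N^{-1/2}$. The nonzero eigenvalues of $\bar\Phi^S$ are those of $B^S\Pi'\Gamma^2\Pi$, namely $\rho m\lambda_k^*$. Therefore $\lambda_1-\lambda_2\ge\rho/(2z)$.

Write $X=\Gamma\Pi L$. As $X'X=I$, the singular values of $L$ are of order one, so $\|X_i\|\asymp N^{-1/2}$. Let $b$ be the first column of $L$. Evaluating $x_i=\Gamma_{ii}\pi_i'b$ at pure units gives $b_k\asymp1$. Define $V$ by $L=\operatorname{diag}(b)[\mathbf 1,V]$. Then $[\mathbf 1,V]$ has singular values of order one, and $X_i/x_i=(1,w_i'V)$. Finally, $X\Lambda X'=\bar\Phi^S$ gives $L\Lambda L'=B^S$, whose unit diagonal is the last identity in (2.1). ∎

**Proof of Lemma 2.2.** Put $E=W-\mathbb EW$. Its entries are bounded by $\bar u$ and have variances $O(\nu/N)$. The norm bound, applied to $\left(\begin{smallmatrix}0&E\\E'&0\end{smallmatrix}\right)$ with $t=\sqrt\nu$, gives $E=O_p(\sqrt\nu)$. Since $|\sqrt{d_i}-\sqrt{\bar d_i}|\le|d_i-\bar d_i|/\sqrt{\bar d_i}$,
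$$\|D^{1/2}-\bar D^{1/2}\|_F\lesssim\nu^{-1/2}\|(E+E')\mathbf 1\|=O_p(\sqrt N).\tag{A.1}$$
Each $d_i$ is a sum of independent variables in $[0,2\bar u]$. By Chernoff's inequality, $d_i\ge\bar d_i/4$ for all $i$ with probability at least $1-Ne^{-c\nu}\to1$. We work on this event.

Define $g$ by $x+g=D^{1/2}\mathbf 1/(\operatorname{tr}\bar D)^{1/2}$. Then $x_i+g_i\ge x_i/2$, and $g=O_p(\alpha)$ by (A.1). The eigenvalue equation holds because $\Phi^SD^{1/2}\mathbf 1=(\rho/2)D^{1/2}\mathbf 1$.

The diagonal matrix $J=D^{-1/2}\bar D^{1/2}$ satisfies $\|J\|\le2$ and, by (A.1), $\|J-I\|_F=O_p(\alpha\sqrt N)$. The rows and columns of $\bar\Phi$ have norm $O(N^{-1/2})$. Each term in
$$\Phi-\bar\Phi=\rho D^{-1/2}ED^{-1/2}+(J-I)\bar\Phi J+\bar\Phi(J-I)$$
is therefore $O_p(\alpha)$. ∎

For the least squares step, consider $\mathbb R^N$-valued linear processes $U_t=\sum_{k\in\mathbb Z}A_k\varepsilon_{t-k}$ with nonrandom coefficients and $\sigma=1$. With $n=T-1$, put
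$$|U|=\sum_k\|A_k\|,\qquad\bar U=\frac1T\sum_{t=1}^TU_t,\qquad\langle U,U^*\rangle=\frac1n\sum_{t=1}^n(U_t-\bar U)(U^*_t-\bar U^*)'.$$

**Lemma A.1.** *If $N\to\infty$ and $N/T\to0$, then, uniformly over the coefficients,*
$$\bar U=O_p(\beta|U|),\qquad\langle U,U^*\rangle-\mathbb E\,U_0U_0^{*\prime}=O_p(\beta|U||U^*|).$$
*In particular, $\langle U,U^*\rangle=O_p(|U||U^*|)$.*

**Proof.** Rescale so that $|U|=|U^*|=1$, and stack the two processes into $\xi_t\in\mathbb R^{2N}$. For a unit vector $v$ and real weights $a_t$, the triangle inequality over lags gives
$$\operatorname{Var}\Big(\sum_ta_tv'\xi_t\Big)\le4\sum_ta_t^2.\tag{A.2}$$
The averages of $\xi_t$ over $n$ or $T$ periods are thus $O_p(\beta)$, and centering changes the sample second moment by $O_p(\beta^2)$.

It remains to bound $G=n^{-1}\sum_{t\le n}\xi_t\xi_t'-\mathbb E\xi_0\xi_0'$. By (A.2), the Gaussian vector $(v'\xi_t)_{t\le n}$ has covariance at most $4I$. Its squared norm is therefore a sum of $n$ independent $\chi_1^2$ variables with weights in $[0,4]$. The scalar Bernstein inequality gives $\mathbb P(|v'Gv|>s)\le2e^{-cns^2}$ for $0<s\le1$. There is a $1/4$-net of the unit sphere with at most $9^{2N}$ points, and $\|G\|$ is at most twice the maximum of $|v'Gv|$ over it (Vershynin, 2018, Sections 2.8, 4.2 and 4.4). A union bound, with $s$ a large multiple of $\beta$, gives $G=O_p(\beta)$. ∎

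**Proof of Lemma 2.3.** Demeaning removes the stationary mean, and least squares is scale invariant, so take $\mu=0$ and $\sigma=1$. As WX observe, the Cauchy–Schwarz inequality gives, for unit vectors $u$ and $v$,
$$|u'\Phi v|\le\rho\Big(\sum_{i,j}W_{ij}u_i^2/d_i\Big)^{1/2}\Big(\sum_{i,j}W_{ij}v_j^2/d_j\Big)^{1/2}\le\rho,$$
where terms with zero degree are omitted. Likewise $\|\bar\Phi\|\le\rho$. We may thus realize the panels as $Y_t=\sum_{k\ge0}\Phi^k\varepsilon_{t-k}$ and $\tilde Y_t=\sum_{k\ge0}\bar\Phi^k\varepsilon_{t-k}$, with
$$|Y|,\ |\tilde Y|\le\frac1{1-\rho},\qquad|Y-\tilde Y|\le\sum_{k\ge1}k\rho^{k-1}\|\Phi-\bar\Phi\|=O_p(\alpha).\tag{A.3}$$
Below, Lemma A.1 is applied conditionally on $W$.

Let $e_t=\varepsilon_{t+1}$ and $q=\bar e-(I-\Phi)\bar Y=O_p(\beta)$. Then $Y_{t+1}-\bar Y=\Phi(Y_t-\bar Y)+(e_t-\bar e)+q$, so the normal equations read
$$(\hat\Phi-\Phi)\langle Y,Y\rangle=\langle e,Y\rangle+q(\bar Y-Y_T)'/n.$$
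The last term is $O_p(\beta\sqrt N/T)=O_p(\alpha\beta)$, because eventually $\sqrt N/T\le N^{-1/2}\lesssim\alpha$. In the same way,
$$(\tilde\Phi-\bar\Phi)\langle\tilde Y,\tilde Y\rangle=\langle e,\tilde Y\rangle+O_p(\alpha\beta).$$
Both panels have covariance at least $I$, so both Gram matrices have inverses of order $O_p(1)$ by Lemma A.1. Also, $e_t$ is independent of $(Y_t,\tilde Y_t)$. Hence $\langle e,\tilde Y\rangle=O_p(\beta)$, which proves the first claim.

Subtracting the two normal equations yields
$$\begin{aligned}\{(\hat\Phi-\Phi)-(\tilde\Phi-\bar\Phi)\}\langle Y,Y\rangle={}&\langle e,Y-\tilde Y\rangle\\&-(\tilde\Phi-\bar\Phi)\{\langle Y-\tilde Y,Y\rangle+\langle\tilde Y,Y-\tilde Y\rangle\}+O_p(\alpha\beta).\end{aligned}$$
By Lemma A.1 and (A.3), the first term on the right is $O_p(\alpha\beta)$ and the second is $O_p(\beta)O_p(\alpha)$. ∎

**Proof of Lemma 2.4.** Let $\tilde\lambda$ be the largest eigenvalue of $\tilde\Phi^S=\bar\Phi^S+Z$. Define $h$ by letting $x+h$ be the orthogonal projection of $x$ on the corresponding eigenspace. By (2.3) and Weyl's inequality, $\tilde\lambda=\lambda_1+O_p(\beta)$. Moreover, with high probability, all eigenvalues of $\tilde\Phi^S$ and $\hat\Phi^S$ except the largest of each are at distance at least $\kappa=(\lambda_1-\lambda_2)/2$ from both $\lambda_1$ and $\tilde\lambda$. On that event, expanding $x$ in an eigenbasis of $\tilde\Phi^S$ gives
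$$\kappa\|h\|\le\|(\tilde\Phi^S-\lambda_1I)x\|=\|Zx\|=O_p(\beta).$$

*The entries of $h$.* Let $O$ be an orthogonal matrix that fixes $\mathcal X$ pointwise. By Lemma 2.1, $O\bar\Phi=\bar\Phi=\bar\Phi O$. Replacing every $\varepsilon_t$ by $O\varepsilon_t$ preserves the law of the innovations. It sends $\tilde Y_t$ to $O\tilde Y_t$, $\tilde\Phi$ to $O\tilde\Phi O'$, and $h$ to $Oh$.

Consequently $h^\perp=(I-XX')h$ has a rotation-invariant law on $\mathcal X^\perp$. It is distributed as $\|h^\perp\|\zeta/\|\zeta\|$, where $\zeta$ is an independent $\mathcal N(0,I-XX')$ vector. Here $\|\zeta\|_\infty=O_p(\sqrt{\log N})$ and $\|\zeta\|^2/N\to1$ in probability. Therefore
$$\|h\|_\infty\le\max_i\|X_i\|\,\|h\|+\|h^\perp\|_\infty=O_p\big(\beta\sqrt{\log N/N}\big)=o_p(N^{-1/2}).\tag{A.4}$$

*An approximate eigenvector.* Put $y=x+g+h$. By Lemma 2.2 and (A.4), with high probability $\|y\|\le2$ and $y_i\ge x_i/4$ for every $i$. The three equations
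$$\bar\Phi^Sx=\lambda_1x,\qquad(\bar\Phi^S+F)(x+g)=\lambda_1(x+g),\qquad(\bar\Phi^S+Z)(x+h)=\tilde\lambda(x+h)$$
combine with (2.3) to give
$$(\hat\Phi^S-\tilde\lambda I)y=Zg+(\lambda_1-\tilde\lambda)g+Fh+\Delta y=O_p(\alpha\beta).\tag{A.5}$$
Let $s=\hat x'y$, so that $|s|\le2$. Expanding $y$ in an eigenbasis of $\hat\Phi^S$ shows that $\kappa\|y-s\hat x\|$ is at most the norm of (A.5). For $i\in\mathcal B$ we have $y_i-s\hat x_i\ge x_i/8\gtrsim N^{-1/2}$. Hence
$$|\mathcal B|/N\lesssim\|y-s\hat x\|^2=O_p(\alpha^2\beta^2).\qquad∎$$

**Proof of Theorem 2.1.** Let $r=\alpha+\beta+\alpha\beta\log N$, which tends to zero by Assumption 2.2. Apply the Davis–Kahan theorem to (2.3), with the index sets $\{1\}$ and $\{2,\dots,K\}$. Replacing $\hat X$ by $-\hat X$ leaves the ratios and $\mathcal B$ unchanged, so we may assume that
$$\|\hat X-XO\|_F=O_p(\alpha+\beta),\qquad O=\operatorname{diag}(1,Q),\quad Q\text{ orthogonal}.\tag{A.6}$$

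*The ratios.* Since $X_iO=x_i(1,R_iQ)$, for $i\notin\mathcal B$ we have
$$\frac{\hat X_i}{\hat x_i}-(1,R_iQ)=\frac{(\hat X_i-X_iO)-(\hat x_i-x_i)(1,R_iQ)}{\hat x_i}.$$
The $R_i$ are uniformly bounded, so for large $N$ truncation can only move a coordinate closer to that of $R_iQ$. Thus $\|\hat R_i-R_iQ\|\lesssim\sqrt N\|\hat X_i-X_iO\|$ outside $\mathcal B$. Inside $\mathcal B$, truncation gives $\|\hat R_i-R_iQ\|\lesssim\log N$. By (A.6) and Lemma 2.4,
$$\delta^2:=\frac1N\|\hat R-RQ\|_F^2\lesssim\|\hat X-XO\|_F^2+\frac{|\mathcal B|}N\log^2N=O_p(r^2).\tag{A.7}$$

*The memberships.* Reorder the estimated vertices so that $\max_k\|\hat v_k-v_kQ\|\le C\delta$. This only permutes the columns of $\hat\Pi$. Since $\hat w_i$ fits $\hat R_i$ at least as well as $w_i$ does,
$$\|(\hat w_i-w_i)'\hat V\|\le2\|\hat R_i-w_i'\hat V\|\le2\|\hat R_i-R_iQ\|+2C\delta.$$
Replacing $\hat V$ by $VQ$ on the left costs at most another $2C\delta$. As $(\hat w_i-w_i)'\mathbf 1=0$ and $[\mathbf 1,V]$ has a bounded inverse,
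$$\|\hat w_i-w_i\|\lesssim\|\hat R_i-R_iQ\|+\delta.\tag{A.8}$$

Next, $\hat\Lambda=\hat X'\hat\Phi^S\hat X=O'\Lambda O+O_p(r)$ and $(1,\hat v_k)=(1,v_k)O+O_p(r)$. By (2.1), $\hat b_k^{-2}=b_k^{-2}+O_p(r)$. Since $b_k\asymp1$, $\hat b$ is well defined with high probability and $\hat b-b=O_p(r)$.

The map $\psi$ is Lipschitz when $w$ ranges over probability vectors and $b$ over a fixed compact cube in $(0,\infty)^K$. By (2.2), (A.7) and (A.8), with high probability,
$$\frac1N\sum_i\|\hat\pi_i-\pi_i\|^2\lesssim\frac1N\sum_i\|\hat w_i-w_i\|^2+\|\hat b-b\|^2=O_p(r^2).$$
This is (2.4), and (2.5) follows from Assumption 2.2. ∎
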